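\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}

\begin{document}

\title{\bf Norm Convergence of DCA for Generalized Piecewise Linear-Quadratic DC Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} The DC algorithm (DCA) is considered for the difference of two convex functions on a Hilbert space, each of which is quadratic on finitely many generalized polyhedral convex sets. The first component is strongly convex. The second one is smooth up to a generalized polyhedral term, whose subgradients are selected from a finite set. It is proved that every DCA sequence either tends to infinity in norm or converges in norm to a critical point, and that sequences starting near a local solution converge to local solutions. No compactness, closed range condition, error bound, \L ojasiewicz inequality, or convexity of the objective function is assumed. In particular, the results hold for every indefinite quadratic program on a generalized polyhedral convex set. The sequences can have infinite length, and the proof rests on a dimension-free bound for the lengths of their one-dimensional projections. Examples show that neither the alternative nor the polyhedrality can be removed.

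\medskip
\noindent{\bf Mathematics Subject Classification (2020).} 90C26, 90C20, 90C48, 47J25.

\medskip
\noindent{\bf Key Words.} DC algorithm, Hilbert space, generalized polyhedral convex set, piecewise linear-quadratic function, indefinite quadratic program, norm convergence.
\end{quote}

\section{Introduction}

The \textit{DC algorithm} (DCA) of Pham Dinh and Le Thi~\cite{PL97} minimizes a difference $f=g-h$ of convex functions by replacing $h$, at each step, with an affine minorant that is exact at the current point. The values of $f$ decrease along the resulting sequence. Whether the sequence itself converges is a much harder question.

In finite dimensions there are two ways to answer it. The first uses the local error bound of Luo and Tseng~\cite{LT92}. For a solvable indefinite quadratic program under linear constraints, it leads to the linear convergence of the two standard versions of DCA studied in~\cite{LPY11}; see Tuan~\cite{Tuan15} and Cuong et al.~\cite{CLY}. The second uses the Kurdyka--\L ojasiewicz inequality; see Attouch et al.~\cite{ABS13} and Le Thi et al.~\cite{LHP18}. In both cases one proves that the sequence has \textit{finite length}.

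DCA in Hilbert spaces, and its application to indefinite quadratic programs there, were studied by Lim et al.~\cite{LTY}. Khanh et al.~\cite{KKMTV} recently obtained convergence theorems for inexact DCA in Hilbert spaces, using the Polyak--\L ojasiewicz property and a compactness-type condition on the iterates. Some assumption is needed even when $f$ is convex, since the proximal point method and the method of alternating projections, both of which are instances of DCA, may converge only weakly (G\"uler~\cite{Guler}, Hundal~\cite{Hundal}; see also~\cite{BT26}).

Huong, Huyen, and Yen~\cite{HHY} found a purely structural assumption that works in any dimension. If $h$ is \textit{generalized polyhedral}, or if $g$ and the constraint set are so, then DCA with fixed selections of the subdifferentials is eventually periodic~\cite[Theorems~5.4 and~5.5]{HHY}. The reason is that only finitely many iterates can occur. This fails as soon as both components contain quadratic terms, as they do in quadratic programming. The two classical methods fail as well: for a quadratic function on $\ell_2$, a convergent DCA sequence can have infinite length (Example~\ref{ex_length}). This leaves the question of whether generalized polyhedrality alone still forces convergence. We know of no answer in the literature, even for the gradient projection method applied to an indefinite quadratic function under finitely many linear inequalities.

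We answer the question for piecewise linear-quadratic components. Theorem~\ref{thm_main} states that \textit{a DCA sequence having a bounded subsequence converges in norm to a critical point}. Theorem~\ref{thm_local} shows that this always happens near a local solution, isolated or not. Nothing is assumed about the spectra of the quadratic pieces of $f$, which may accumulate at zero from both sides. The role of finite length is taken over by the inequality
\begin{equation}\label{intro}
\sum_{j\geq k}|\la z,x^{j+1}-x^j\ra|\leq \kappa\|z\|\Big(\sum_{j\geq k}\big(f(x^j)-\inf_i f(x^i)\big)\Big)^{1/2}\qquad\forall z
\end{equation}
of Theorem~\ref{thm_length}. The constant $\kappa$ depends only on the number of pieces and on the moduli of strong convexity and smoothness. As it involves neither the dimension nor any Hoffman constant, \eqref{intro} appears to be new in $\mathbb R^n$ too.

The proof combines an excess decay iteration, an idea borrowed from elliptic regularity theory (see~\cite{Giaquinta}), with a spectral decomposition of Littlewood--Paley type. Estimates of a squared displacement by a dissipated energy are known for products of orthogonal projections onto subspaces; see Sakai~\cite{Sakai} and Kirchheim et al.~\cite{KKM}. The maps in those papers are nonexpansive, while ours in general are not.

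Section~\ref{s2} fixes the setting. Section~\ref{s3} shows that the steps of DCA vary slowly on average. From this, \eqref{intro} is derived in Section~\ref{s4}. The convergence theorems and three examples are in Section~\ref{s5}, and Section~\ref{s6} concludes the paper.

\section{Preliminaries}\label{s2}

Throughout, $X$ is a real Hilbert space identified with its dual, and $\Gamma_0(X)$ is the set of proper lower semicontinuous convex functions on $X$. For $\varphi\in\Gamma_0(X)$, the graph $\gph\partial\varphi$ of the subdifferential is closed in $X\times X$. We write $\delta_C$, $N_C$, and $P_C$ for the indicator function, the normal cone, and the metric projection of a closed convex set~$C$. We put $\mathbb N=\{0,1,\dots\}$ and $(+\infty)-(+\infty)=+\infty$.

\subsection{Generalized piecewise linear-quadratic convex functions}

A \textit{generalized polyhedral convex set} is the intersection of a closed affine subspace with finitely many closed half-spaces~\cite[p.~133]{BS}. A proper function is \textit{generalized polyhedral convex} if its domain is such a set and, on the domain, it is the maximum of finitely many continuous affine functions~\cite[Theorem~3.2]{LYY}. By a \textit{quadratic function} we mean $x\mapsto\frac12\la Qx,x\ra+\la b,x\ra+\alpha$, where $Q$ is bounded and self-adjoint.

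\begin{Definition}[cf.~{\cite[Definition~10.20]{RW}}]
A function $\varphi\in\Gamma_0(X)$ is \textit{generalized piecewise linear-quadratic} (\textit{gplq}) if $\dom\varphi$ is the union of finitely many generalized polyhedral convex sets $C_i$, on each of which $\varphi$ coincides with a quadratic function~$\varphi_i$.
\end{Definition}

Only the following property of gplq functions will be used. For $X=\mathbb R^n$ it is well known; see~\cite[Proposition~12.30]{RW}.

\begin{Lemma}\label{lem_graph}
If $\varphi$ is gplq, then $\gph\partial\varphi$ is the union of finitely many closed convex sets.
\end{Lemma}
\begin{proof}
Write $C_i=\{x\in M_i\mid\la a_{ij},x\ra\leq\alpha_{ij}\ \forall j\}$, where $M_i$ is a closed affine subspace. The \textit{pattern} of a point $x$ consists of the set $\{i\mid x\in M_i\}$ and the signs ($-$, $0$, or $+$) of all the numbers $\la a_{ij},x\ra-\alpha_{ij}$. It determines $I(x):=\{i\mid x\in C_i\}$ and the cones $N_{C_i}(x)$, $i\in I(x)$. Near $x\in\dom\varphi$, the domain is covered by the sets $C_i$ with $i\in I(x)$, and $\varphi'(x;x'-x)=\la\nabla\varphi_i(x),x'-x\ra$ for $x'$ in such a set. Hence
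\begin{equation}\label{subdiff}
\xi\in\partial\varphi(x)\iff \xi-\nabla\varphi_i(x)\in N_{C_i}(x)\quad\forall i\in I(x).
\end{equation}

Take finitely many pairs $(x_\nu,\xi_\nu)\in\gph\partial\varphi$ such that all $x_\nu$ have the same pattern, and let $(x,\xi)$ be a convex combination of them. The signs at $x$ are those at the points $x_\nu$. If $M_i$ contains the points $x_\nu$, then it contains $x$. Otherwise, the weights for which $x\in M_i$ form a nowhere dense subset of the simplex of weights. So, for a dense set of weights, $x$ has the given pattern, and then $\xi\in\partial\varphi(x)$ by~\eqref{subdiff}, because $\nabla\varphi_i$ is affine. Since the graph is closed, it contains the closed convex hull of all its pairs with a given pattern. There are finitely many patterns.
\end{proof}

\begin{Lemma}\label{lem_trap}
Let $\varphi\in\Gamma_0(X)$ and let $(x_i,\xi_i)$, $i=0,1,2$, belong to a convex subset of $\gph\partial\varphi$. Then
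\begin{align}
\varphi(x_1)-\varphi(x_0)&=\tfrac12\la\xi_0+\xi_1,x_1-x_0\ra,\label{trap}\\
\la\xi_1-\xi_0,x_2-x_0\ra&=\la\xi_2-\xi_0,x_1-x_0\ra.\label{sym}
\end{align}
\end{Lemma}
\begin{proof}
The continuous convex function $t\mapsto\varphi(x_0+t(x_1-x_0))$ on $[0,1]$ has the subgradient $\la\xi_0+t(\xi_1-\xi_0),x_1-x_0\ra$ at $t$. Integration gives~\eqref{trap}. Adding~\eqref{trap} along the three sides of the triangle gives~\eqref{sym}.
\end{proof}

\subsection{The DC problem and the DCA scheme}

We consider the problem
\begin{equation}\label{P}
{\rm Minimize}\ \ f(x):=g(x)-h(x),\quad x\in X,
\end{equation}
under the following standing assumptions.
\begin{itemize}
\item[\bf(A1)] \textit{The function $g$ is gplq, and $g-\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$.}
\item[\bf(A2)] \textit{One has $h=h_0+\psi$, where $h_0:X\to\mathbb R$ is gplq and has an $L$-Lipschitz gradient, $L>0$, and $\psi$ is generalized polyhedral convex with $\dom g\subset\dom\psi$.}
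\end{itemize}
A generalized polyhedral constraint $x\in C$ is included by adding $\delta_C$ to $g$. A point $\bar x$ is a \textit{critical point} of~\eqref{P} if $\partial g(\bar x)\cap\partial h(\bar x)\neq\emptyset$.

\begin{Remark}
Let $\varphi$, $\psi$, and $C$ be generalized polyhedral convex with $\emptyset\neq C\cap\dom\varphi\subset\dom\psi$, and let $Q$ be any bounded self-adjoint operator. The minimization of $\frac12\la Qx,x\ra+\varphi(x)-\psi(x)$ on $C$ has the form~\eqref{P}, with $g=\frac\rho2\|\cdot\|^2+\varphi+\delta_C$, $h_0(x)=\frac12\la\rho x-Qx,x\ra$, and $\rho>\|Q\|$. For $Q=0$ this is a generalized polyhedral DC program in the sense of~\cite{HHY}.
\end{Remark}

Fix a finite set $S\subset X$ which meets $\partial\psi(x)$ for every $x\in\dom\psi$, for instance the set of gradients of the affine functions defining $\psi$. If $\psi=0$, then $S=\{0\}$ will do. Selecting subgradients from a finite set is the device used in~\cite[Section~4]{PL97} and~\cite[Section~5]{HHY}.

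\medskip
\noindent{\bf DCA scheme}\\
{\it $\bullet$ Take any $x^0\in\dom g$.\\
$\bullet$ Given $x^k$, put $\zeta^k=\nabla h_0(x^k)$, pick any $\mu^k\in S\cap\partial\psi(x^k)$, and put $\xi^k=\zeta^k+\mu^k$.\\
$\bullet$ Let $x^{k+1}$ be the unique minimizer of $g-\la\xi^k,\cdot\ra$.}

\medskip
We call $\{x^k\}$ a \textit{DCA sequence}. Note that $\xi^k\in\partial h(x^k)\cap\partial g(x^{k+1})$. We will use the standard inequalities (for the second one, see~\cite[Theorem~18.15]{BC})
\begin{align}
g(x')&\geq g(x)+\la\xi,x'-x\ra+\tfrac\rho2\|x'-x\|^2\qquad(\xi\in\partial g(x)),\label{gineq}\\
h_0(x')&\geq h_0(x)+\la\nabla h_0(x),x'-x\ra+\tfrac1{2L}\|\nabla h_0(x')-\nabla h_0(x)\|^2.\label{hineq}
\end{align}

By Lemma~\ref{lem_graph}, we can write $\gph\partial g$ and $\gph\nabla h_0$ as unions of $K_g$ and $K_h$ closed convex sets, called \textit{pieces}. For each $k$, choose a piece of $\gph\partial g$ containing $(x^{k+1},\xi^k)$, and pieces of $\gph\nabla h_0$ containing $(x^k,\zeta^k)$ and $(x^{k+1},\zeta^{k+1})$, respectively. These three pieces and the vector $\mu^k$ form the \textit{type} of the index $k$. There are at most $K:=K_gK_h^2|S|$ types. The notation $a\lesssim b$ means that $a$ is at most $b$ times a constant depending only on $K$, $\rho$, and $L$.

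\section{Regularity of the DCA Steps}\label{s3}

Fix a DCA sequence and put
$$d^k=x^{k+1}-x^k,\qquad \eta^k=\zeta^{k+1}-\zeta^k,\qquad p^k=(d^k,\eta^k)\in X\times X,$$
$$f_k=f(x^k),\qquad e_k=f_k-f_{k+1},\qquad c=\min\big\{\tfrac\rho2,\tfrac1{2L},1\big\}.$$
We also need the two intermediate values
\begin{align*}
F_k&=g(x^{k+1})-h(x^k)-\la\xi^k,d^k\ra,\\
G_k&=g(x^{k+1})-h_0(x^{k+1})-\psi(x^k)-\la\mu^k,d^k\ra.
\end{align*}
Observe that
\begin{equation}\label{FG}
F_k-G_k=h_0(x^{k+1})-h_0(x^k)-\la\zeta^k,d^k\ra.
\end{equation}
By~\eqref{gineq} and~\eqref{hineq}, $f_k-F_k\geq\frac\rho2\|d^k\|^2$ and $F_k-G_k\geq\frac1{2L}\|\eta^k\|^2$. Since $\mu^k\in\partial\psi(x^k)$, we have $G_k\geq f_{k+1}$. Thus
\begin{equation}\label{descent}
f_k\geq F_k\geq G_k\geq f_{k+1},\qquad e_k\geq c\|p^k\|^2.
\end{equation}

\begin{Lemma}\label{lem_id}
If $k$ and $l$ have the same type, then
\begin{align}
F_k-F_l&=\tfrac12\la\zeta^l-\zeta^k,d^k+d^l\ra,\label{T1}\\
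G_k-G_l&=\tfrac12\la\eta^k+\eta^l,x^{l+1}-x^{k+1}\ra.\label{T2}
\end{align}
\end{Lemma}
\begin{proof}
The vector $\mu:=\mu^k=\mu^l$ is a subgradient of $\psi$ at both $x^k$ and $x^l$, so $\psi(x^l)-\psi(x^k)=\la\mu,x^l-x^k\ra$. Applying~\eqref{trap} to $g$ and $h_0$, we get
\begin{align*}
F_l-F_k&=\tfrac12\la\xi^k+\xi^l,d^l-d^k\ra-\la\xi^l,d^l\ra+\la\xi^k,d^k\ra=\tfrac12\la\xi^k-\xi^l,d^k+d^l\ra,\\
G_l-G_k&=\big\la\tfrac12(\xi^k+\xi^l)-\tfrac12(\zeta^{k+1}+\zeta^{l+1})-\mu,\ x^{l+1}-x^{k+1}\big\ra.
\end{align*}
It remains to substitute $\xi^k=\zeta^k+\mu$ and $\xi^l=\zeta^l+\mu$.
\end{proof}

For $p=(d,\eta)$ and $p'=(d',\eta')$ in $X\times X$, let $[p,p']=\la d,\eta'\ra+\la\eta,d'\ra$. This bilinear form is symmetric, and $|[p,p']|\leq\|p\|\|p'\|$. An \textit{interval} is a nonempty finite set of consecutive indices. The means of $e_j$, $d^j$, and $p^j$ over an interval $W$ are denoted by $\bar e_W$, $\bar d_W$, and $\bar p_W$.

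\begin{Lemma}\label{lem_two}
Let $k<l$ have the same type. Put $s=l-k$, $q=(v,y)=\bar p_{(k,l]}$, and $r=(\eta^k-\eta^l)/s$. Then
\begin{gather}
\frac2s\sum_{k<j<l}e_j\leq\tfrac12[q,p^k+p^l]+\tfrac12\la r,d^k+d^l\ra,\label{upper}\\
e_l\geq[q,p^l]-\tfrac12[q,q]+c\|p^l-q\|^2+\la r,d^l-\tfrac12v\ra.\label{lower}
\end{gather}
\end{Lemma}
\begin{proof}
We have
$$x^{l+1}-x^{k+1}=sv,\qquad\zeta^{l+1}-\zeta^{k+1}=sy,\qquad\xi^l-\xi^k=\zeta^l-\zeta^k=s(y+r).$$
By~\eqref{descent}, both $F_k-F_l$ and $G_k-G_l$ are at least $f_{k+1}-f_l=\sum_{k<j<l}e_j$. So~\eqref{upper} follows by adding~\eqref{T1} and~\eqref{T2}.

Let $x=x^{l+1}-v$, a point of the segment $[x^{k+1},x^{l+1}]$. As the pieces are convex, $\xi^l-y-r\in\partial g(x)$ and $\nabla h_0(x)=\zeta^{l+1}-y$. Moreover, by~\eqref{trap},
\begin{align*}
g(x)&=g(x^{l+1})-\la\xi^l,v\ra+\tfrac12\la y+r,v\ra,\\
h_0(x)&=h_0(x^{l+1})-\la\zeta^{l+1},v\ra+\tfrac12\la y,v\ra.
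\end{align*}
Estimate $g(x^l)$ from below by~\eqref{gineq} at the point $x$, and $h_0(x)$ from below by~\eqref{hineq} at the point $x^l$. This yields
\begin{align*}
f_l-F_l&\geq\la y+r,d^l\ra-\tfrac12\la y+r,v\ra+\tfrac\rho2\|d^l-v\|^2,\\
F_l-G_l&\geq\la\eta^l,v\ra-\tfrac12\la y,v\ra+\tfrac1{2L}\|\eta^l-y\|^2.
\end{align*}
Since $e_l\geq f_l-G_l$, the sum of these inequalities gives~\eqref{lower}.
\end{proof}

For an interval $W$, put $m_W=\min_{j\in W}e_j$ and define the \textit{excess}
$$\E(W)=\frac1{|W|}\sum_{j\in W}\big(e_j-m_W+\|p^j-\bar p_W\|^2\big).$$
The next lemma is the central step of the paper. It says that the excess decays under subdivision, however often the type changes. The reason is that, where the sequence is nearly straight, \eqref{upper} and~\eqref{lower} force $e_j$ to behave like a convex function between indices of the same type; see~\eqref{HH}.

\begin{Lemma}\label{lem_decay}
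There exist an integer $B\geq2$ and a number $\theta\in(0,1)$, depending only on $K$ and $c$, with the following property. If an interval $W$ is divided into $B$ intervals $W_1,\dots,W_B$ of the same length $\sigma$, then
\begin{equation}\label{decay}
\frac1B\sum_{i=1}^B\sqrt{\E(W_i)}\leq\theta\sqrt{\E(W)}+\sqrt{\bar e_W/\sigma}.
\end{equation}
\end{Lemma}
\begin{proof}
Let $B=(K+1)^2(N+1)$, where $N\geq4$ is an integer to be fixed later. We call the intervals $W_i$ \textit{cells}. Write
$$\E=\E(W),\qquad\bar p=\bar p_W,\qquad w^j=p^j-\bar p,\qquad\omega_j=e_j-m_W+\|w^j\|^2.$$
The mean of $\omega_j$ over $W_i$ is
\begin{equation}\label{split}
\Omega_i:=\E(W_i)+(m_{W_i}-m_W)+\|\bar p_{W_i}-\bar p\|^2,
\end{equation}
and $\sum_i\Omega_i=B\E$. In particular, $\sum_i\E(W_i)\leq B\E$, so the left-hand side of~\eqref{decay} is at most $\sqrt\E$. We may therefore assume that $\bar e_W<\sigma\E$.

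It suffices to find a cell with $\E(W_i)\leq(1-B^{-3})\E$. Indeed, the numbers $t_i=\sqrt{\E(W_i)/\E}$ satisfy $2t_i=1+t_i^2-(1-t_i)^2$ and $\sum_it_i^2\leq B$. If one of them is at most $1-B^{-3}/2$, then their mean is at most $\theta:=1-B^{-7}/8$.

Suppose that there is no such cell. Then $\Omega_i\leq(1-B^{-3})\E+B^{-2}\E$ for every $i$. Hence, by~\eqref{split},
\begin{equation}\label{flat}
\E/2\leq\Omega_i\leq2\E,\qquad(m_{W_i}-m_W)+\|\bar p_{W_i}-\bar p\|^2\leq\E/N^2.
\end{equation}
For $j\in W$ we get $e_j\leq\bar e_W+\omega_j\leq3\sigma\E$, and so
\begin{equation}\label{pointwise}
c\|p^j\|^2\leq e_j\leq3\sigma\E.
\end{equation}
An interval $I\subset W$ consists of whole cells and parts of at most two other cells. By~\eqref{flat} and the Cauchy--Schwarz inequality, the sum of $\|w^j\|$ over any cell is at most $\sigma\sqrt{2\E}$. Using the second estimate in~\eqref{flat} for the whole cells, we obtain
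\begin{equation}\label{straight}
\|\bar p_I-\bar p\|\leq4\sqrt\E/N\qquad\text{if }I\subset W,\ |I|\geq N\sigma.
\end{equation}

In the rest of the proof, the constants in $O(\cdot)$ depend only on $c$. Let $k,l\in W$ have the same type, with $l-k\geq N\sigma$, and let $q=\bar p_{(k,l]}$. By~\eqref{pointwise}, the terms containing $r$ in Lemma~\ref{lem_two} are $O(\E/N)$, and so is $e_l/s$. Therefore,
\begin{gather}
2\bar e_{(k,l]}\leq\tfrac12[q,p^k]+\tfrac12[q,p^l]+O(\E/N),\label{upper2}\\
e_l\geq[q,p^l]-\tfrac12[q,q]+c\|p^l-q\|^2-O(\E/N).\label{lower2}
\end{gather}
Call $l\in W$ \textit{good} if some $k\in W$ with $k\leq l-N\sigma$ has the same type as $l$. Put $\lambda_j=[\bar p,p^j]-\frac12[\bar p,\bar p]$.

\smallskip
{\sc Claim 1.} \textit{If $l$ is good, then $\lambda_l\leq e_l-\frac c2\|w^l\|^2+O(\E/N)$.}

\smallskip
Indeed, with $k$ and $q$ as above, we have $p^l-q=w^l-(q-\bar p)$ and
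$$[q,p^l]-\tfrac12[q,q]=\lambda_l+[q-\bar p,w^l]-\tfrac12[q-\bar p,q-\bar p].$$
By Young's inequality, the right-hand side of~\eqref{lower2} is thus at least $\lambda_l+\frac c2\|w^l\|^2-O(\|q-\bar p\|^2)-O(\E/N)$. Now use~\eqref{straight}.

\smallskip
{\sc Claim 2.} \textit{There exist $k,l\in W$ of the same type such that $l-k\geq N\sigma$, all indices in $[k,l]$ are good, and $e_k,e_l\leq m_W+\E/N^2$.}

\smallskip
Divide $W$ into $K+1$ groups of $(K+1)(N+1)$ consecutive cells. At most $K$ indices are the first of their type in $W$, so some group contains no such index. All indices of this group lying after its first $N$ cells are good. In each of the cells of the group with numbers $N+1,\,2(N+1),\dots,(K+1)(N+1)$, choose an index minimizing $e_j$. Two of these $K+1$ indices have the same type. By~\eqref{flat}, they are as required.

\smallskip
Take $k,l$ from Claim~2, and put $I=(k,l]$ and $q=\bar p_I$. For $j\in\{k,l\}$,
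$$[q,p^j]=\lambda_j+[q-\bar p,w^j]+\frac1{|I|}\sum_{i\in I}\lambda_i.$$
By Claim~1, Young's inequality, and~\eqref{straight}, we have $\lambda_j+[q-\bar p,w^j]\leq e_j+O(\E/N)$. Applying Claim~1 to each $\lambda_i$, $i\in I$, and substituting into~\eqref{upper2}, we arrive at
\begin{equation}\label{HH}
\frac1{|I|}\sum_{i\in I}\Big(e_i+\frac c2\|w^i\|^2\Big)\leq\frac{e_k+e_l}2+O(\E/N)\leq m_W+O(\E/N).
\end{equation}
So the mean of $\omega_i$ over $I$ is $O(\E/N)$. But whole cells cover at least half of $I$, and hence this mean is at least $\E/4$ by~\eqref{flat}. Since $\E>0$, we have a contradiction once $N$ is large enough in terms of $c$.
\end{proof}

From now on, $B$ and $\theta$ are fixed. For $n\in\mathbb N$, let
$$I_n=\{k\in\mathbb N\mid B^n\leq k<B^{n+1}\},\qquad\varepsilon_n=\Big(\sum_{k\in I_n}k\,e_k\Big)^{1/2}.$$
For $0\leq j\leq n$, let $\mathcal W_{n,j}$ be the partition of $I_n$ into intervals of length $B^j$. By the Cauchy--Schwarz inequality,
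\begin{equation}\label{CS}
\sum_{W\in\mathcal W_{n,j}}|W|\sqrt{\bar e_W}\leq\Big(|I_n|\sum_{k\in I_n}e_k\Big)^{1/2}\leq\sqrt B\,\varepsilon_n.
\end{equation}
Finally, put $D_W=\sum_{k\in W}\|d^k-\bar d_W\|$.

\begin{Theorem}\label{thm_reg}
For all $0\leq j\leq n$, one has
$$\sum_{W\in\mathcal W_{n,j}}D_W\lesssim\big(\theta^{n-j}+B^{-j/2}\big)\varepsilon_n.$$
\end{Theorem}
\begin{proof}
The left-hand side is at most $\Sigma_j:=\sum_{W\in\mathcal W_{n,j}}|W|\sqrt{\E(W)}$. By~\eqref{descent}, $\E(W)\leq(1+1/c)\bar e_W$. So~\eqref{CS} gives $\Sigma_n\lesssim\varepsilon_n$. For $j<n$, Lemma~\ref{lem_decay} and~\eqref{CS} give $\Sigma_j\leq\theta\Sigma_{j+1}+B^{-j/2}\sqrt B\,\varepsilon_n$. Hence $\Sigma_j\leq\theta^{n-j}\Sigma_n+\sqrt B\,\varepsilon_n\sum_{i\geq j}B^{-i/2}$.
\end{proof}

\section{Lengths of One-Dimensional Projections}\label{s4}

In the next three lemmas, $\T\neq\emptyset$ is the set of all indices $k\geq1$ of one fixed type. For $k<l$, put
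\begin{equation}\label{Delta}
\Delta_{kl}=(x^l-x^k)+(x^{l+1}-x^{k+1})=\sum_{j=k}^{l-1}(d^j+d^{j+1}).
\end{equation}
We first attach a self-adjoint operator to the type.

\begin{Lemma}\label{lem_op}
There exist a Hilbert space $Y$, a self-adjoint operator $A$ on $Y$, and linear operators $T:X\to Y$ and $V:Y\to X$, with $\|A\|\leq1$, $\|T\|\leq\sqrt L$, and $\|V\|\leq1/\sqrt\rho$, such that for all $k<l$ in $\T$,
\begin{equation}\label{op}
AT\Delta_{kl}=T(d^l-d^k),\qquad 2VT\Delta_{kl}-\Delta_{kl}=d^l-d^k.
\end{equation}
\end{Lemma}
\begin{proof}
Let $H$ be the convex hull of the triples $(x^k,\zeta^k,x^{k+1})$, $k\in\T$, and let $\mu$ be the common value of $\mu^k$ on $\T$. As $(x,\zeta,x')$ runs through $H$, the pairs $(x,\zeta)$ stay in one piece of $\gph\nabla h_0$, and the pairs $(x',\zeta+\mu)$ stay in one piece of $\gph\partial g$. Since $H$ is convex, $Z:=\mathbb R_+(H-H)$ is a linear space. Write its elements as $a=(u,y,u')$ and define
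$$\beta_h(a_1,a_2)=\la y_1,u_2\ra,\qquad\beta_g(a_1,a_2)=\la y_1,u_2'\ra.$$
Both forms are symmetric by~\eqref{sym}. From~\eqref{gineq} and~\eqref{hineq} it follows that
\begin{equation}\label{forms}
\beta_h(a,a)\geq\|y\|^2/L,\qquad\beta_g(a,a)\geq\rho\|u'\|^2.
\end{equation}

Let $Y$ be the Hilbert space obtained from $Z$ with the semi-inner product $\beta_g+\beta_h$ by factoring out the null vectors and completing. Denote the image of $a$ in $Y$ by $\hat a$. The form $\beta_g-\beta_h$ defines a self-adjoint operator $A$ on $Y$ with $\|A\|\leq1$. By~\eqref{forms}, the maps $\hat a\mapsto u'$ and $\hat a\mapsto y$ extend to operators from $Y$ to $X$ with norms at most $1/\sqrt\rho$ and $\sqrt L$. Let $V$ be the first one, and let $T$ be the adjoint of the second one. For $a=(u,y,u')$ and any $a_1\in Z$, we have $\la Tu,\hat a_1\ra=\beta_h(a_1,a)$ and $\la Tu',\hat a_1\ra=\beta_g(a_1,a)$. Consequently,
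$$T(u+u')=\hat a,\qquad T(u'-u)=A\hat a,\qquad VT(u+u')=u'.$$
Taking $a=(x^l-x^k,\zeta^l-\zeta^k,x^{l+1}-x^{k+1})$, we obtain~\eqref{op}.
\end{proof}

For $m\in\mathbb N$, let $\Pi_m$ be the spectral projection of $A$ for the set $\{t\mid B^{-m-1}<|t|\leq B^{-m}\}$. Let $\Pi_\infty$ be the orthogonal projection onto $\ker A$. These projections are mutually orthogonal, and their sum is the identity. We estimate $\Pi_mTd^k$ separately for $k\geq B^m$ and for $k<B^m$. Consider the seminorm
$$|x|_m:=\|\Pi_mTx\|+\|x-2VTx\|\lesssim\|x\|\qquad(x\in X),$$
and put $\gamma=\max\{\theta^{1/2},B^{-1/4}\}<1$.

\begin{Lemma}\label{lem_high}
If $0\leq m\leq n<\infty$, then $\sum_{k\in\T\cap I_n}|d^k|_m\lesssim\gamma^{n-m}\varepsilon_n$.
\end{Lemma}
\begin{proof}
Since $\|\Pi_m\,\cdot\|\leq B^{m+1}\|A\,\cdot\|$, the identities~\eqref{op} imply that
\begin{equation}\label{high}
|\Delta_{kl}|_m\lesssim B^m\|d^l-d^k\|\qquad(k<l\text{ in }\T).
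\end{equation}
Let $j=\lceil(m+n)/2\rceil$, $W\in\mathcal W_{n,j}$, and $\nu=|\T\cap W|$.

Suppose first that $\nu\geq3B^m$. Choose $k$ among the first $\lfloor\nu/3\rfloor$ elements of $\T\cap W$, and $l$ among the last $\lfloor\nu/3\rfloor$ elements, each time minimizing the distance of the step from $\bar d_W$. Then $l-k\geq\nu/3$ and $\|d^l-d^k\|\leq6D_W/\nu$. So $|\Delta_{kl}|_m\lesssim D_W$ by~\eqref{high}. By~\eqref{Delta}, $\|\Delta_{kl}-2(l-k)\bar d_W\|\leq2D_W$. It follows that $\nu|\bar d_W|_m\lesssim D_W$, whence
$$\sum_{i\in\T\cap W}|d^i|_m\lesssim\nu|\bar d_W|_m+D_W\lesssim D_W.$$

If $\nu<3B^m$, then~\eqref{descent} and the Cauchy--Schwarz inequality give
$$\sum_{i\in\T\cap W}|d^i|_m\lesssim\big(B^m|W|\bar e_W\big)^{1/2}=B^{(m-j)/2}|W|\sqrt{\bar e_W}.$$

Summing over $W$ and using Theorem~\ref{thm_reg} and~\eqref{CS}, we get
$$\sum_{i\in\T\cap I_n}|d^i|_m\lesssim\big(\theta^{n-j}+B^{(m-j)/2}\big)\varepsilon_n.$$
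To finish, note that $n-j\geq(n-m-1)/2$ and $j-m\geq(n-m)/2$.
\end{proof}

\begin{Lemma}\label{lem_low}
If $m\in\mathbb N\cup\{\infty\}$ and $N$ is a positive integer with $N\leq B^m$, then
$$\sum_{k\in\T,\ k<N}\|\Pi_mTd^k\|\leq6\Big(\sum_{1\leq j<N}j\,\|\Pi_mTd^j\|^2\Big)^{1/2}.$$
\end{Lemma}
\begin{proof}
Put $y_j=\Pi_mTd^j$ and $\beta=(\sum_{1\leq j<N}j\|y_j\|^2)^{1/2}$. As $\|A\Pi_m\|\leq1/N$, from~\eqref{Delta} and~\eqref{op} we get
\begin{equation}\label{low}
\|y_l-y_k\|\leq\frac2N\sum_{j=k}^l\|y_j\|\qquad(k\leq l\text{ in }\T).
\end{equation}
Let $k_1<\dots<k_\nu$ be the elements of $\T$ below $N$, where we may assume $\nu\geq1$. At least $\nu/2$ of them are not smaller than $\nu/2$. Among those, let $l$ minimize $\|y_l\|$. Then $(\nu/2)^2\|y_l\|^2\leq\beta^2$, that is, $\nu\|y_l\|\leq2\beta$.

An index $j$ lies between $k_i$ and $l$, endpoints included, for at most $2j$ values of $i$. Indeed, if $j<l$, this requires $k_i\leq j$; and if $j\geq l$, then $\nu\leq2j$. So, by~\eqref{low} and the Cauchy--Schwarz inequality,
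$$\sum_{i=1}^\nu\|y_{k_i}-y_l\|\leq\frac4N\sum_{1\leq j<N}j\|y_j\|\leq4\beta.$$
Adding the two estimates proves the lemma.
\end{proof}

\begin{Theorem}\label{thm_length}
There is a constant $\kappa$, depending only on $K$, $\rho$, and $L$, such that every DCA sequence with $f_\infty:=\inf_kf_k>-\infty$ satisfies
\begin{equation}\label{length}
\sum_{j=k}^l|\la z,x^{j+1}-x^j\ra|\leq\kappa\|z\|\Big(\sum_{j=k}^l(f_j-f_\infty)\Big)^{1/2}
\end{equation}
for all $k\leq l$ and all $z\in X$.
\end{Theorem}
\begin{proof}
The preceding lemmas involve only terms with positive indices, and their constants do not depend on the sequence. So, after renumbering, we may assume that $k=1$. Choose $\bar n$ with $l<B^{\bar n}\leq Bl$. Then
$$E:=\sum_{n<\bar n}\varepsilon_n^2=\sum_{1\leq j<B^{\bar n}}j\,e_j\leq B\sum_{j\geq1}\min\{j,l\}\,e_j=B\sum_{j=1}^l(f_j-f_\infty).$$

Fix a type, and let $\T'=\{j\in\T\mid j<B^{\bar n}\}$ and $\alpha_m=\sum_{j\in\T'}\|\Pi_mTd^j\|$. By Lemma~\ref{lem_low} with $N=B^{\min\{m,\bar n\}}$ and by Lemma~\ref{lem_high},
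$$\alpha_m\lesssim\Big(\sum_{1\leq j<B^{\bar n}}j\,\|\Pi_mTd^j\|^2\Big)^{1/2}+\sum_{m\leq n<\bar n}\gamma^{n-m}\varepsilon_n\qquad(m\in\mathbb N\cup\{\infty\}).$$
Square this and sum over $m$. For the first term, use $\sum_m\|\Pi_mTd^j\|^2=\|Td^j\|^2\lesssim e_j$. For the second term, use Young's convolution inequality. The result is $\sum_m\alpha_m^2\lesssim E$. Moreover, Lemma~\ref{lem_high} with $m=0$ gives
$$\sum_{j\in\T'}\|d^j-2VTd^j\|\lesssim\sum_{n<\bar n}\gamma^n\varepsilon_n\lesssim\sqrt E.$$
Since $\la z,d^j\ra=\la z,d^j-2VTd^j\ra+2\sum_m\la\Pi_mV^*z,\Pi_mTd^j\ra$, we conclude that
$$\sum_{j\in\T'}|\la z,d^j\ra|\lesssim\|z\|\sqrt E+\sum_m\|\Pi_mV^*z\|\,\alpha_m\lesssim\|z\|\sqrt E.$$
Summation over the at most $K$ types yields~\eqref{length}.
\end{proof}

\section{Convergence Theorems}\label{s5}

We can now prove the main result. The idea is to bound the sum on the right-hand side of~\eqref{length} by finitely many sums of the kind appearing on its left-hand side.

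\begin{Theorem}\label{thm_main}
Let {\bf(A1)} and {\bf(A2)} hold, and let $\{x^k\}$ be a DCA sequence. Then either $\|x^k\|\to\infty$, or $\{x^k\}$ converges in norm to a critical point $\bar x$ of~\eqref{P}. In the second case:
\begin{itemize}
\item[\rm(a)] $\sum_k\big(f(x^k)-f(\bar x)\big)<\infty$, and $0\leq f(x^k)-f(\bar x)=o(1/k)$;
\item[\rm(b)] the series $\sum_k(x^{k+1}-x^k)$ converges unconditionally;
\item[\rm(c)] $\|x^k-\bar x\|^2\leq\kappa^2\sum_{j\geq k}\big(f(x^j)-f(\bar x)\big)$ for every $k\in\mathbb N$.
\end{itemize}
\end{Theorem}
\begin{proof}
Suppose that $\|x^k\|\leq R_0$ for infinitely many $k$. On $\dom g$, the function $f$ agrees at each point with one of finitely many quadratic functions, so it is bounded below on bounded sets. Hence $f_\infty>-\infty$. By~\eqref{descent}, $d^k\to0$ and $F_k\to f_\infty$.

Call a type $\tau$ \textit{persistent} if $\{x^k\}$ has a bounded subsequence whose indices all have the type $\tau$. For each persistent type, fix a weak cluster point $z_\tau$ of $\{\zeta^k\}$ along such a subsequence. Passing to the limit in~\eqref{T1}, we find that
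$$F_j-f_\infty=\tfrac12\la z_\tau-\zeta^j,d^j\ra$$
for every index $j$ of the type $\tau$. By~\eqref{FG} and~\eqref{descent}, this implies
\begin{equation}\label{gap}
f_j-f_\infty\leq e_j+\tfrac12\la z_\tau,d^j\ra+\tfrac12\big(h_0(x^j)-h_0(x^{j+1})\big).
\end{equation}

Let $\|x^k\|\leq R_0$, and suppose that all indices in $[k,l]$ have persistent types. Put $U=\sum_{j=k}^l(f_j-f_\infty)$. By~\eqref{length}, $\|x^{l+1}-x^k\|\leq\kappa\sqrt U$. By convexity,
$$h_0(x^k)-h_0(x^{l+1})\leq\|\zeta^k\|\,\|x^{l+1}-x^k\|\leq\big(\|\nabla h_0(0)\|+LR_0\big)\kappa\sqrt U.$$
Sum~\eqref{gap} over $j\in[k,l]$ and apply~\eqref{length} to each $z_\tau$. This gives
$$U\leq f_0-f_\infty+\frac\kappa2\Big(\sum_\tau\|z_\tau\|+\|\nabla h_0(0)\|+LR_0\Big)\sqrt U.$$
Therefore, there is a number $U_0$, independent of $k$ and $l$, such that
\begin{equation}\label{capture}
\sum_{j=k}^l(f_j-f_\infty)\leq U_0,\qquad\|x^{l+1}\|\leq R:=R_0+\kappa\sqrt{U_0}.
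\end{equation}

Only finitely many indices $j$ with $\|x^j\|\leq R$ have a type that is not persistent. Choose $k$ larger than all of them and such that $\|x^k\|\leq R_0$. Then $k$ has a persistent type. If all indices in $[k,l]$ have persistent types, then so does $l+1$, by~\eqref{capture}. By induction, \eqref{capture} holds for all $l\geq k$. Thus $\sum_j(f_j-f_\infty)<\infty$.

For every $k$ and every finite set $J$ of indices $j\geq k$, \eqref{length} gives
$$\Big\|\sum_{j\in J}d^j\Big\|\leq\kappa\Big(\sum_{j\geq k}(f_j-f_\infty)\Big)^{1/2},$$
and the right-hand side tends to $0$ as $k\to\infty$. This proves~(b). In particular, $x^k$ converges in norm to some point $\bar x$.

Along a subsequence, $\mu^k$ equals a fixed vector $\mu$, and $\xi^k\to\nabla h_0(\bar x)+\mu$. As the graphs of $\partial g$ and $\partial h$ are closed, $\bar x$ is a critical point. Since $\{\xi^k\}$ is bounded, the subgradient inequalities and lower semicontinuity yield $g(x^k)\to g(\bar x)$ and $h(x^k)\to h(\bar x)$. So $f(\bar x)=f_\infty$, and (c) follows. Assertion~(a) follows too, because a summable nonincreasing sequence is $o(1/k)$.
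\end{proof}

Near a local solution, the first alternative cannot occur. For locally unique solutions of quadratic programs in $\mathbb R^n$, results of this kind were obtained in~\cite{LPY11,CLY}.

\begin{Theorem}\label{thm_local}
Let {\bf(A1)} and {\bf(A2)} hold, and let $\hat x\in\dom g$ be a local solution of~\eqref{P}. There exists $\delta>0$ such that every DCA sequence with $\|x^0-\hat x\|\leq\delta$ converges in norm to a local solution $\bar x$ with $f(\bar x)=f(\hat x)$. Moreover, for all $k\geq1$,
$$\|x^k-\hat x\|\leq\frac L\rho\|x^0-\hat x\|,\qquad0\leq f(x^k)-f(\hat x)\leq\frac{L}{4k}\|x^0-\hat x\|^2.$$
\end{Theorem}
\begin{proof}
Put $\hat\zeta=\nabla h_0(\hat x)$ and $\hat f=f(\hat x)$. Local optimality implies that $\partial h(\hat x)\subset\partial g(\hat x)$ (see~\cite[formula~(3.1)]{HHY}). The pieces and the sets $(\partial\psi)^{-1}(\mu)$, $\mu\in S$, are closed and finite in number. So there is $\varepsilon>0$ such that $f\geq\hat f$ within distance $2\varepsilon$ of $\hat x$ and, for all $x,x'$ within distance $\varepsilon$ of $\hat x$ and all $\mu\in S$:
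\begin{itemize}
\item[(i)] if $\mu\in\partial\psi(x)$, then $\mu\in\partial\psi(\hat x)$;
\item[(ii)] a piece of $\gph\nabla h_0$ containing $(x,\nabla h_0(x))$ contains $(\hat x,\hat\zeta)$;
\item[(iii)] a piece of $\gph\partial g$ containing $(x',\nabla h_0(x)+\mu)$ contains $(\hat x,\hat\zeta+\mu)$.
\end{itemize}
Let $\delta=\varepsilon\min\{1,\rho/L\}$ and $H_k=h_0(x^k)-h_0(\hat x)-\la\hat\zeta,x^k-\hat x\ra$. Then $H_0\leq\frac L2\|x^0-\hat x\|^2$ and, by~\eqref{hineq}, $\|\zeta^k-\hat\zeta\|^2\leq2LH_k$.

Assume that $\|x^k-\hat x\|\leq\varepsilon$ and $H_k\leq H_0$, which is true for $k=0$. By~(i), $\hat\zeta+\mu^k\in\partial h(\hat x)\subset\partial g(\hat x)$. The strong monotonicity of $\partial g$ gives
$$\|x^{k+1}-\hat x\|\leq\frac1\rho\|\zeta^k-\hat\zeta\|\leq\frac L\rho\|x^0-\hat x\|\leq\varepsilon.$$
By~(ii) and~(iii), the DCA step from $\hat x$ to $\hat x$ made with the vector $\mu^k$ uses the same pieces as the step $k$. The proof of~\eqref{T1} applies to these two steps and shows that $F_k-\hat f=\frac12\la\hat\zeta-\zeta^k,d^k\ra$. Hence, by~\eqref{FG} and~\eqref{descent},
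$$H_{k+1}-H_k=(F_k-G_k)-2(F_k-\hat f)\leq-2(f_{k+1}-\hat f)\leq0.$$
By induction, these estimates hold for all $k$. It follows that $\sum_{k\geq1}(f_k-\hat f)\leq H_0/2$, which gives the bound on $f_k-\hat f$. By Theorem~\ref{thm_main}, $x^k\to\bar x$ with $f(\bar x)=\hat f$. Since $\|\bar x-\hat x\|\leq\varepsilon$, the point $\bar x$ is a local solution.
\end{proof}

We now specialize to the quadratic program
\begin{equation}\label{QP}
{\rm Minimize}\ \ \phi(x):=\tfrac12\la Qx,x\ra+\la b,x\ra,\quad x\in C,
\end{equation}
where $Q$ is an arbitrary bounded self-adjoint operator and $C$ is a nonempty generalized polyhedral convex set. Let $t>0$. The \textit{projection} and the \textit{proximal} DC decomposition algorithms (see~\cite{LPY11}) are
\begin{align*}
x^{k+1}&=P_C\big(x^k-t^{-1}(Qx^k+b)\big),&&tI-Q\ \text{positive semidefinite},\\
x^{k+1}&=\mathop{\rm argmin}_{x\in C}\big\{\phi(x)+\tfrac t2\|x-x^k\|^2\big\},&&tI+Q\ \text{coercive}.
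\end{align*}

\begin{Corollary}\label{cor_QP}
For both algorithms and every $x^0\in C$, either $\|x^k\|\to\infty$, or $\{x^k\}$ converges in norm to a KKT point of~\eqref{QP}, that is, to a point $\bar x\in C$ with $-Q\bar x-b\in N_C(\bar x)$. The second case occurs whenever $x^0$ is close enough to a local solution. It occurs for all $x^0\in C$ if $C$ is a cone, $b=0$, and $\la Qx,x\ra\geq0$ on $C$.
\end{Corollary}
\begin{proof}
The first algorithm is DCA for $g=\frac t2\|\cdot\|^2+\delta_C$ and $h=\frac t2\|\cdot\|^2-\phi$. The second one is DCA for $g=\phi+\frac t2\|\cdot\|^2+\delta_C$ and $h=\frac t2\|\cdot\|^2$. So Theorems~\ref{thm_main} and~\ref{thm_local} apply with $\psi=0$. In the last assertion, $0$ is a solution and both iteration maps are positively homogeneous. Hence $x^0$ can be scaled into any neighborhood of $0$.
\end{proof}

In the following examples, the coordinates of $\ell_2$ are indexed by $i\geq1$. The first example shows that the unconditional convergence in Theorem~\ref{thm_main}(b) need not be absolute. So no argument that yields finite length can prove the theorem.

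\begin{Example}\label{ex_length}
Let $X=\ell_2$, $g(x)=\frac12\|x\|^2$, $h(x)=\frac12\sum_i(1-4^{-i})x_i^2$, and $x^0_i=1/i$. Then $x_i^k=(1-4^{-i})^k/i$, and $x^k\to0$. The number $t_i=(1-4^{-i})^{4^i}$ lies in $[\frac14,\frac12]$. So the steps with $4^i\leq k<4^{i+1}$ change the $i$-th coordinate by $(t_i-t_i^4)/i\geq1/(5i)$. Hence $\sum_k\|x^{k+1}-x^k\|=\infty$.
\end{Example}

In $\mathbb R^n$, the solvability of~\eqref{QP} implies that the iterates are bounded~\cite{Tuan15,CLY}. In infinite dimensions, the first alternative of Theorem~\ref{thm_main} can occur even if there is a unique global solution.

\begin{Example}\label{ex_escape}
Let $X=\mathbb R\times\ell_2$, $C=[0,1]\times\ell_2$, and
$$\phi(s,u)=\frac12\sum_i4^{-i}(u_i-s)^2+3s-2s^2.$$
On $C$, the function $\phi$ is nonnegative and vanishes only at $(0,0)$. Since $\frac12\|\cdot\|^2-\phi$ is convex, we may run the projection algorithm with $t=1$. If all $u_i$ are nonnegative, then $\partial_s\phi(1,u)\leq\frac13-1<0$. So the initial point $(1,0)$ produces $s^k=1$ and $u_i^k=1-(1-4^{-i})^k$. Every coordinate of $u^k$ tends to $1$, and therefore $\|u^k\|\to\infty$.
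\end{Example}

Finally, the polyhedral constraints cannot be replaced by a single convex quadratic constraint.

\begin{Example}\label{ex_ball}
Let $C$ be the closed unit ball of $\ell_2$, $g=\frac12\|\cdot\|^2+\delta_C$, and $h(x)=\frac12\la Mx,x\ra$, where $(Mx)_i=(2-1/i)x_i$. Start from a unit vector without zero coordinates. Since $\|Mx\|\geq\|x\|$, we have $x^{k+1}=Mx^k/\|Mx^k\|$. For each $i$, $|x_i^k|\leq|x_i^k/x_{i+1}^k|\to0$. So the unit vectors $x^k$ converge weakly to $0$, and they do not converge in norm.
\end{Example}

The strong convexity of $g$ cannot simply be omitted either: a bounded divergent DCA sequence for polyhedral components on $\mathbb R$ is given in~\cite[Example~5.3]{HHY}.

\section{Conclusions}\label{s6}

For DC programs on Hilbert spaces satisfying {\bf(A1)} and {\bf(A2)}, escape to infinity is the only way in which a DCA sequence can fail to converge in norm, and it does not happen near a local solution. The proofs use polyhedrality only through the fact that the graphs of the subdifferentials are finite unions of convex sets. We do not know whether Theorem~\ref{thm_main} remains true when $h$ is an arbitrary gplq function and its subgradients are chosen freely. The best dependence of $\kappa$ on the number of pieces is also left open.

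\end{document}
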